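# Sharp Limits on Prediction for Infinite Memory Processes with Finite-Dimensional Predictive States

Claude

*Autonomous unpublished manuscript*

## Abstract

Wieck-Sosa and Shalizi (2026) model a stationary process by a recursively updated, finite-dimensional predictive state, and obtain convergence rates when the update is a contraction. We determine how much of this survives without contraction. Let $r_n$ be the excess log loss of the best predictor that knows the model and sees $n$ observations. For real analytic updates, under mixing and nondegeneracy conditions, we prove a dichotomy in every state dimension: either $r_n=O(\log n/n)$, or $r_n\asymp n^{-1/2}$. Accordingly, the predictive information grows either at most logarithmically or exactly like $\sqrt n$. The second case occurs for an explicit 1-dependent process with a scalar state. When the analytic model is unknown, a polynomial rate is still attainable. Analyticity cannot be weakened to smoothness: with a $C^\infty$ scalar update, every estimator can be forced to converge arbitrarily slowly.

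## 1 Introduction

Suppose that a stationary process $X_t$, $t\in\mathbb Z$, has a *predictive state* $S_t\in\mathbb R^p$. This is a function of the past $X_{-\infty:t}$ that obeys a recursion $S_{t+1}=\tau(S_t,X_{t+1})$ and determines the conditional density $f(\cdot\mid S_t)$ of $X_{t+1}$. Because only finitely much of the past is ever observed, the risk of every estimator of this density is at least

$$r_n=\inf_{\hat f}\ \mathbb E\,\mathrm{KL}\big(f(\cdot\mid S_n)\,\big\|\,\hat f(\cdot\mid X_{1:n})\big),\tag{1}$$

where $\hat f$ is allowed to depend on $f$ and $\tau$. The same quantity is the approximation error of the best model with a window of $n$ lags. Its partial sums give the *predictive information*,

$$I_n=\sum_{t=0}^{n-1}r_t=I(X_{-\infty:0};X_{1:n}).\tag{2}$$

Wieck-Sosa and Shalizi (2026), henceforth WS, propose this model for processes with infinite memory. Their rates rest on their Assumption 5, which makes the recursion a uniform contraction in feature coordinates. The initial state is then forgotten exponentially fast. Neither their model nor their identification theorems impose such a restriction. We ask which rates are possible once it is removed.

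### 1.1 Related Work

#### 1.1.1 Memory and Invertibility

**Predictive Information.** Bialek, Nemenman and Tishby (2001) associate logarithmic growth of $I_n$ with finitely many unknown parameters, and power laws with infinitely many. Growth like $\sqrt n$ was conjectured for natural language by Hilberg (1990). Several processes with power-law growth are known; see Dębowski (2023). Square-root complexity also arises for random walks in random sceneries (Aaronson, 2012).

**Invertibility.** Contraction on average is the standard condition for recovering a state from the past (Bougerol, 1993; Straumann and Mikosch, 2006). Sorokin (2011) treats both signs of the local Lyapunov exponent for two scalar volatility models, leaving out exponent zero. For random maps, positive exponents produce entropy (Ledrappier and Young, 1988). Near exponent zero, Yu, Ott and Chen (1990) describe the log distance between trajectories as a random walk. That picture is the intuition behind our square root.

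#### 1.1.2 Comparisons

**Recurrent Estimators.** The rates of WS, and those of Chen, Chen, Shen and Xiu (2026) on which they build, are upper bounds under contraction.

**Short Windows.** Sharan, Kakade, Liang and Valiant (2018) bound the loss from a window of length $n$ by $O(1/n)$ for finite hidden Markov models. Han, Jiang and Wu (2024) add the cost of learning. The closest recent work is Park and Tu (2026), who extend the window bound to continuous states and show that fast mixing alone gives no uniform bound. Their upper bound needs state noise that is independent of the emission. A predictive state has no such noise, and we show that the order $1/n$ can then fail.

#### 1.1.3 Purpose of This Work

Our aim is to classify the whole analytic class, with no genericity or irreducibility condition on the dynamics. We know of no earlier result that restricts the growth exponent of $I_n$ in this class. Each of our lower bounds holds for a single, known process, so no change of architecture, features or training can avoid it.

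### 1.2 Our Contributions

1. In Theorem 1, we show that analytic updates give either $I_n=O(\log n)$ or $I_n\asymp\sqrt n$, in every dimension. Theorem 2 realizes both cases.
2. In Theorem 3, we remove contraction from the learning problem for analytic models, at the rate $n^{-1/(p+d+2)}$, where $d$ is the dimension of the observations.
3. In Theorem 4, we show that no rate is possible for $C^\infty$ updates. The examples satisfy every condition that WS place on the process except contraction.

**Paper Outline.** Section 2 gives the model, the dichotomy and the estimator. Section 3 gives the examples, and Section 4 concludes. Appendix A states supporting results, and Appendix B states the results we take from the literature. The proofs are in Appendices C and D.

## 2 Methods and Main Ideas

### 2.1 Probabilistic Sequence Model

Let $\mathcal S=[-1,1]^p$, and let $\mathcal X\subset\mathbb R^d$ be a compact box. We study a stationary process $(S_t,X_t)$ with

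$$X_{t+1}\mid (S_u,X_u)_{u\le t}\ \sim\ f(\cdot\mid S_t),\qquad S_{t+1}=\tau(S_t,X_{t+1}).\tag{3}$$

Write $\pi$ for the law of $S_0$, and $P_s$ for the law of $X_{1:m+1}$ given $S_0=s$.

**Assumption 1.**

1. The functions $\tau$ and $f$ are $C^2$ on a neighborhood of $\mathcal S\times\mathcal X$, and $f>0$.
2. For some $m\ge0$, the map $s\mapsto P_s$ is injective.
3. There are $\ell\ge1$, $c_0>0$ and a nonempty open set $O_0\subset\mathcal S$ such that $\mathbb P(S_\ell\in\cdot\mid S_0=s)\ge c_0\,\mathrm{Leb}(\cdot\cap O_0)$ for all $s$.

Part 2 is the identifiability condition of WS. Part 3 implies exponential $\beta$-mixing, and also says that the state explores all $p$ dimensions.

The next condition belongs to the model of WS and makes $S_t$ a predictive state. Without it we still define $r_n$ by (1), and $I_n=\sum_{t<n}r_t=I(S_0;X_{1:n})$.

**Assumption 2.** Almost surely, $S_t$ equals a measurable function of $X_{-\infty:t}$.

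Our last condition replaces contraction. It places no bound on the size of $\partial_s\tau$, and it allows the update to fold the state space.

**Assumption 3.** The map $\tau$ is real analytic on a neighborhood of $\mathcal S\times\mathcal X$, and $\det\partial_s\tau$ does not vanish identically.

By stationarity, $r_n$ is nonincreasing. The optimal squared $L^2$ risk has the same order as $r_n$. Indeed, both risks are minimized by $\mathbb E[f(\cdot\mid S_n)\mid X_{1:n}]$, and $f$ is bounded above and below. Constants $c,C$ may depend on the process and may change from line to line.

### 2.2 The Dichotomy

Define the Jacobians of the recursion, and their largest logarithmic growth, by

$$D_{t,u}=\partial_s\tau(S_{u-1},X_u)\cdots\partial_s\tau(S_t,X_{t+1}),\qquad M_n=\max_{0\le t\le u\le n}\log\|D_{t,u}\|,$$

where $D_{t,t}$ is the identity.

**Theorem 1.** *Suppose Assumptions 1–3 hold. Then exactly one of the following occurs as $n\to\infty$.*

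*(i) $r_n=O(\log n/n)$, $\ I_n=O(\log n)$, and $\mathbb EM_n=O(\log n)$.*

*(ii) $r_n\asymp n^{-1/2}$, $\ I_n\asymp I(X_{1:n};X_{n+1:2n})\asymp\sqrt n$, and $\mathbb EM_n\asymp\sqrt n$.*

Thus Hilberg's exponent $1/2$ is the only positive growth exponent that these models can have, however large $p$ is.

The proof has three ideas. First, analyticity provides a change of frame and regeneration times at which the Jacobians become *independent* matrices. Second, the irreducible blocks of these matrices either have products with a bounded small moment, or have log norms that fluctuate like a centered random walk. Third, if some block fluctuates, its walk sets about $\sqrt n$ records by time $n$. At most of these records, initial states of nearly equal likelihood have been pulled a fixed distance apart. To control nonlinear effects, we move the initial state along curves whose tangents never enter the later fluctuating blocks.

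### 2.3 Algorithm

The upper bound also yields an estimator that needs no knowledge of $\tau$, $f$, $p$ or $m$.

Given a candidate model $(\tilde\tau,\tilde f)$ and $J\ge1$, fix an $e^{-5J}$-net $\mathcal N$ of $\mathcal S$ with at most $Ce^{5pJ}$ points. A *schedule* lists $N\ge1$ restart times in $\{0,\dots,n-1\}$, including $0$, and a point of $\mathcal N$ for each. Running the candidate, and resetting its state at these times, defines a density on $\mathcal X^n$. Give the schedule weight $(2n|\mathcal N|)^{-N}$. The weights sum to at most one. Let $Q_{\tilde\tau,\tilde f,J}$ be the normalized mixture.

Let $\mathcal P_{p,j}$ be the following finite set of candidates. The map $\tilde\tau$ is a polynomial map followed by projection onto $\mathcal S$, and $\tilde f(x\mid s)$ is proportional to the exponential of a polynomial. All polynomials have degree at most $j$ in each variable and coefficients in $2^{-j}\mathbb Z\cap[-2^j,2^j]$.

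**Algorithm 1** (Prediction without contraction).

1. **Input:** observations $X_{1:n}$ and the box $\mathcal X$.
2. Form $Q=\sum_{p,j,J\ge1}2^{-p-j-J}|\mathcal P_{p,j}|^{-1}\sum_{(\tilde\tau,\tilde f)\in\mathcal P_{p,j}}Q_{\tilde\tau,\tilde f,J}$.
3. Let $Q_t(\cdot\mid x_{1:t})$ be the conditional density of coordinate $t+1$ under $Q$.
4. **Output:** $\hat f=n^{-1}\sum_{t=0}^{n-1}Q_t(\cdot\mid X_{n-t+1:n})$.

Mixing over restart times is a device from universal coding (Willems, 1996). The averaging in the last step is taken from Han, Jiang and Wu (2024), who follow Yang and Barron (1999).

We state its guarantee in Section 3.2, next to the example that shows analyticity is needed.

## 3 Examples

All our examples have $p=d=1$ and $\mathcal X=[-\pi,\pi]$. Given a gain $\omega>0$ and an even, $2\pi$-periodic function $\psi$ with values in $[-1,1]$, set

$$\tau(s,x)=\psi(\omega s+x),\qquad f(x\mid s)=\frac1{2\pi}\Big[1+\frac{2+s}{4}\sin(\omega s+x)\Big].\tag{4}$$

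### 3.1 A 1-Dependent Process with Square-Root Memory

The choice $\psi=\cos$ gives a scalar version of the update in DGP 2 of WS.

**Theorem 2.** *Take $\psi=\cos$ in (4). Then Assumptions 1 and 3 hold with $m=0$, the states $S_t$ are iid, and $(S_t,X_t)$ is 1-dependent. Assumption 2 holds if and only if $\omega\le2$. Case (i) of Theorem 1 occurs for $\omega<2$, and case (ii) occurs for $\omega=2$.*

At $\omega=2$, the past and the future are independent once a single observation between them is deleted. Even so, an excess loss of $\epsilon$ requires a window of order $\epsilon^{-2}$. Taking $p$ independent copies gives case (ii) in every dimension.

### 3.2 Analytic versus Smooth Updates

Every analytic model in our class, including the one above, can be learned at a polynomial rate.

**Theorem 3.** *Suppose Assumptions 1–3 hold and $f$ is real analytic on a neighborhood of $\mathcal S\times\mathcal X$. Then Algorithm 1 satisfies*

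$$\mathbb E\,\mathrm{KL}\big(f(\cdot\mid S_n)\,\|\,\hat f\big)=O\big(n^{-1/(p+d+2)}\big).$$

*In case (i) of Theorem 1, the bound improves to $O((\log n)^{p+d+1}/n)$.*

For smooth updates there is no rate, even when the model is known.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. For every positive sequence $\epsilon_n\to0$, there is a 1-dependent process of the form (4), with $\psi\in C^\infty$, that satisfies Assumptions 1 and 2 and has*

$$\inf_{\hat f}\ \mathbb P\Big(\big\|\hat f(\cdot\mid X_{1:n})-f(\cdot\mid S_n)\big\|_{L^2}>\epsilon_n\Big)\ge c\qquad\text{for infinitely many }n.$$

*With $m=0$ and almost every draw of $k\ge3$ random Fourier features, this process satisfies Assumptions 1–4, 7, 10 and 12 of WS.*

The remaining assumptions of WS are contraction and conditions on the network classes. Their Theorem 5 bounds exactly the error in this display. Without contraction, it therefore has no counterpart at any rate or for any estimator.

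## 4 Conclusion and Future Work

A low-dimensional predictive state, smoothness and fast mixing together imply no convergence rate. Analyticity of the update restores one. The worst possible cost of a finite past is then exactly of order $n^{-1/2}$.

Three questions remain. First, Theorem 1 does not cover updates whose Jacobian is singular everywhere, such as delay lines, or states confined to a fractal set. Second, we do not claim that the exponent in Theorem 3 is optimal. Third, Algorithm 1 is not computationally efficient, and it is open whether a trained recurrent network can match it.

## A Additional Theoretical Results

Assumption 1 is in force throughout. Let $B\ge e$ bound the first two derivatives of $\tau$ and the derivative of $\log f$ in $s$. For a word $x\in\mathcal X^n$, write $\tau_x(s)$ for the state reached from $s$, and $f_n(x\mid s)$ for the joint density of $x$. Define

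$$e_n(\delta)=\inf_{\hat S}\mathbb P\big(|\hat S(X_{1:n})-S_n|>\delta\big),\qquad \lambda=\lim_n\tfrac1n\,\mathbb E\log\|D_{0,n}\|.$$

### A.1 A Tool for Upper Bounds

Let $N_n(J)$ be the least number of intervals into which $\{0,\dots,n-1\}$ can be cut so that $\|D_{t,u}\|\le e^J$ whenever $t\le u$ lie in the same interval.

**Lemma 1.** *Let $J\ge\log(2Bn)$. Suppose $|\tilde\tau-\tau|$ and $|\log\tilde f-\log f|$ are at most $e^{-5J}$. Then*

$$\log\frac{f_n(X_{1:n}\mid S_0)}{Q_{\tilde\tau,\tilde f,J}(X_{1:n})}\le CJN_n(J).$$

*In particular, $I_n\le CJ\,\mathbb EN_n(J)$.*

### A.2 Tools for Lower Bounds

Let $O\subset\mathcal S$ be an open set on which $\pi\ge c_O\mathrm{Leb}$, and let $V$ be a ball with closure in $O$. Write $\mathbb P_V$ for the law of (3) started uniformly on $V$. Let $\zeta$ be a bounded $C^1$ vector field on $\mathbb R^p$ with bounded derivative, and let $\phi_w$ be its flow.

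**Definition 1.** A pair $(s,x)\in O\times\mathcal X^n$ is *$(\zeta,\delta)$-ambiguous* if there is $w_0\in(0,1]$ such that, for all $w,w'\in[-w_0,w_0]$:

1. $\phi_ws\in O$ and $|\log f_n(x\mid\phi_ws)-\log f_n(x\mid s)|<1$;
2. $|\tau_x(\phi_ws)-\tau_x(\phi_{w'}s)|>2\delta$ whenever $|w-w'|\ge w_0$.

**Lemma 2.** *We have*

$$c\,\mathbb P_V\big((S_0,X_{1:n})\text{ is }(\zeta,\delta)\text{-ambiguous}\big)\le e_n(\delta)\le C_\delta\,r_n,$$

*where $c>0$ depends only on $\zeta$, $c_O$ and $V$.*

**Lemma 3.** *Let $S_0\in V$, let $v$ be a unit vector, and let $K\ge1$. Suppose positive numbers $b_0,\dots,b_n$ satisfy, for all $0\le u\le n$,*

$$|D_{0,u}v|\le b_u|D_{0,n}v|,\qquad\sum_{t\le n}b_t\le K,\qquad\sum_{t<u}\|D_{t+1,u}\|\,b_t^2\le Kb_u.$$

*Then $(S_0,X_{1:n})$ is $(v,\delta)$-ambiguous, where $v$ is viewed as a constant field and $\delta>0$ depends only on $K,B,V,O$.*

The next tool is a form of the Lyapunov exponent criteria discussed in Section 1.1.1.

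**Lemma 4.** *Assumption 2 holds if and only if $\lambda\le0$.*

### A.3 Structure of the Jacobians

For any sequence of matrices we write $G_{i,j}=G_j\cdots G_{i+1}$. A random invertible matrix $G$ has an *exponential moment* if $\mathbb E(\|G\|+\|G^{-1}\|)^\theta<\infty$ for some $\theta>0$. It is *strongly irreducible* if the semigroup generated by its support preserves no finite union of proper nonzero subspaces.

**Lemma 5.** *Suppose Assumption 3 holds. There are balls $V,O$ as in Section A.2, an analytic map $F$ from a neighborhood of $\overline O$ to $GL_p(\mathbb R)$, and, on an extended probability space, times $T_0<T_1<\cdots$ with $S_{T_i}\in V$, with the following properties. Let $y_i=X_{T_{i-1}+1:T_i}$ and*

$$\mathsf G_i(s)=F(\tau_{y_i}(s))^{-1}\,\partial_s\tau_{y_i}(s)\,F(s),\qquad G_i=\mathsf G_i(S_{T_{i-1}}).$$

1. *The pairs $(G_i,T_i-T_{i-1})$ are iid, the gaps have exponential tails, and $G_i$ has an exponential moment. Under $\mathbb P$, the time $T_0$ has an exponential tail. Under $\mathbb P_V$, one may take $T_0=0$.*
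2. *The $G_i$ are block upper triangular, with strongly irreducible diagonal blocks.*
3. *Let $L_i=B_1^{T_i-T_{i-1}}$ for a large enough constant $B_1$. Almost surely, on the ball of radius $1/L_i$ about $S_{T_{i-1}}$, the matrix $\mathsf G_i(s)$ is defined, has the same block triangular form, and has norm at most $L_i$. On this ball, $\mathsf G_i$ and the log likelihood of $y_i$ are $L_i$-Lipschitz.*

**Lemma 6.** *Let $g_i$ be iid and strongly irreducible, with an exponential moment and nonpositive top Lyapunov exponent. Then one of the following holds.*

*Tame case: $\sup_n\mathbb E\|g_{0,n}\|^\theta<\infty$ for some $\theta\in(0,1]$.*

*Critical case: there is an adapted process $a_i=e^{W_i}$ with $a_0=1$ and $a_j/a_i\le C\|g_{i,j}\|$ for $i\le j$. Conditionally on $g_1,\dots,g_i$, and with deterministic constants independent of $i$:*

1. *$W_{i+n}-W_i$ has $L^4$ norm at most $C\sqrt n$;*
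2. *$W_{i+n}-W_i\ge\sigma\sqrt n$ with probability at least $1/3$, for some $\sigma>0$ and all $n\ge n_0$;*
3. *the logarithm of $\Theta_i'=\max\{a_i/a_{i+1},\ \sup_{j\ge i}\|g_{i,j}\|a_i/a_j\}$ has bounded moments of every order.*

## B Preliminaries

A semigroup of matrices is *proximal* if some sequence of its elements, suitably rescaled, converges to a matrix of rank one. Let $\mathrm{dist}$ denote the sine of the angle between two lines.

**Lemma 7** (Products of random matrices). *Let $g_i$ be iid and strongly irreducible, with an exponential moment and top exponent $\lambda_g$. Let $\Gamma$ be the semigroup generated by their support.*

1. *(Benoist and Quint, 2016, Theorem 1.1.) If the image of $\Gamma$ in the projective linear group is unbounded, then $(\log\|g_{0,n}\|-n\lambda_g)/\sqrt n$ converges in law to a centered Gaussian with positive variance.*
2. *(Benoist and Quint, 2016, Lemma 4.13.) For some $\kappa\ge1$, a subquotient $\rho$ of the $\kappa$-th exterior power is strongly irreducible and proximal, and $\|\rho(g)\|\asymp\|g\|^\kappa$ on $\Gamma$.*
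3. *(Benoist and Quint, 2016, Proposition 4.9.) If $\Gamma$ is proximal, there is a continuous function $u$ on projective space such that $\log|g_{0,n}v|-n\lambda_g+u(g_{0,n}v)$ is a martingale for every $v\neq0$.*
4. *(Le Page's theorem; Bougerol and Lacroix, 1985, Proposition V.2.3.) If $\Gamma$ is proximal, then $\sup_{v,v'}\mathbb E\,\mathrm{dist}(g_{0,n}v,g_{0,n}v')^\gamma$ decays exponentially for every small $\gamma>0$.*

**Lemma 8** (Carbery, Christ and Wright, 1999, Section 2). *If $k\ge1$ and a smooth function $u$ has $|u^{(k)}|\ge1$ on an interval, then $\mathrm{Leb}\{|u|\le\epsilon\}\le C_k\epsilon^{1/k}$.*

## C Proofs of Main Results

### C.1 Proof of Theorem 1

By Lemma 4, $\lambda\le0$. Since $G_{i,j}=F(S_{T_j})^{-1}D_{T_i,T_j}F(S_{T_i})$, every diagonal block in Lemma 5 has nonpositive exponent. By Lemma 6, each block is tame or critical.

We use two elementary facts. First, cutting an interval at the times $T_i$ gives

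$$M_n\le\max_{0\le i\le j\le n}\log\|G_{i,j}\|+C\Big(1+T_0+\max_{i\le n+1}(T_i-T_{i-1})\Big).\tag{5}$$

Second, each block of $G_{0,n}$ expands into at most $Cn^p$ terms. Each term is a product of at most $p$ runs of diagonal blocks and at most $p-1$ off-diagonal factors, taken from disjoint sets of indices.

**Step 1.** First, we show that (i) holds if all blocks are tame.

The expansion and independence give, for some $\theta\in(0,1]$,

$$\mathbb E\|G_{0,n}\|^\theta\le Cn^p.\tag{6}$$

By (5), Markov's inequality and a union bound, $\mathbb P(M_n>J)\le1/n$ for $J=C'\log n$ with $C'$ large. We always have $N_n(J)\le n$ and $M_n\le n\log B$. Hence $\mathbb EN_n(J)\le2$ and $\mathbb EM_n=O(\log n)$. Lemma 1 gives $I_n=O(\log n)$, and monotonicity gives $r_n\le I_n/n$.

**Step 2.** Second, we prove the upper bounds in general.

By Lemma 6, each diagonal block has $\big\|\log^+\|g_{0,n}\|\big\|_{L^4}\le C\sqrt n$. Every interval is a union of at most two dyadic intervals of each length. Submultiplicativity therefore gives

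$$\Big\|\max_{i\le j\le n}\log^+\|g_{i,j}\|\Big\|_{L^4}\le C\sum_{2^l\le n}(n/2^l)^{1/4}2^{l/2}\le C\sqrt n.$$

The off-diagonal factors and the gaps contribute $O(n^{1/4})$ in $L^4$. By the expansion and (5), $\|M_n\|_{L^4}\le C\sqrt n$.

Choose $l_0$ with $2^{l_0}\le J^2<2^{l_0+1}$, and cover $\{0,\dots,n-1\}$ by intervals of length $2^{l_0}$. Repeatedly bisect any interval on which some $\|D_{t,u}\|$ exceeds $e^J$. An interval of length $2^l$ has this defect with probability at most $C4^l/J^4$. So each original interval undergoes at most $\sum_{l\le l_0}2^{l_0-l}C4^l/J^4\le C$ bisections in expectation. Thus

$$\mathbb EN_n(J)\le C(1+n/J^2).\tag{7}$$

Lemma 1 with $J=\sqrt n$ gives $I_n\le C\sqrt n$ and $r_n\le Cn^{-1/2}$.

**Step 3.** From now on, suppose some block is critical, and work under $\mathbb P_V$. We find many indices at which the first such block has grown sharply.

Let $g_i$ be the first critical block, with $a_i$ and $W_i$ as in Lemma 6. The upper left corner of $G_i$ has the form

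$$\begin{pmatrix}h_i&u_i\\0&g_i\end{pmatrix},$$

where $h_i$ has only tame diagonal blocks. If $g_i$ is the first block, omit all terms involving $h$ and $u$. The bound (6) applies to $h$. Put $\alpha=(p+2)/\theta$, $R=\alpha+4$, and

$$\Theta_i=\max\Big\{2,\ L_{i+1},\ \Theta_i',\ \sup_{j\ge i}\|h_{i,j}\|(j-i+1)^{-\alpha}\Big\}.$$

Given $(G_j,T_j)_{j\le i}$, the variable $\log\Theta_i$ has uniformly bounded moments of every order.

For an index $n\ge1$, set $\Sigma_i=\sum_{i\le j<n}\Theta_j$ for $i<n$, and $\Sigma_n=1$. Then $\Sigma_i$ is decreasing in $i$, $\Sigma_i\ge n-i+1$, and $\sum_{i<n}\Sigma_i^{-2}\le1$. Call $n$ *good* if

$$\Theta_0\le K\qquad\text{and}\qquad a_i\le Ka_n\Sigma_i^{-2R}\quad(0\le i\le n).\tag{8}$$

We claim that, for a large constant $K$ and all large $N$,

$$\mathbb E_V\,\#\{n\text{ good}:\ T_n\le2N\,\mathbb E_VT_1\}\ge c\sqrt N.\tag{9}$$

**Step 3.1.** Let $\nu_k=\min\{i\ge0:W_i\ge k\}$. We bound the tail of $\nu_{k+1}-\nu_k$.

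Starting at $\nu_k$, perform successive trials. Let $x_0=\max(1,\sigma\sqrt{n_0})$. Trial $j$ lasts $\lceil(x_j/\sigma)^2\rceil$ steps, and $x_{j+1}$ is $x_j$ plus the absolute increment of $W$ during it. When trial $j$ starts, $W$ is at most $x_j$ below level $k+1$. By Lemma 6, the trial reaches that level with conditional probability at least $1/3$, and $\mathbb Ex_{j+1}^2\le C\,\mathbb Ex_j^2$.

Hence $\mathbb P_V(\nu_{k+1}-\nu_k>t)\le(2/3)^j+C^{j+1}/t$ for every $j$. Taking $j$ to be a small multiple of $\log t$ bounds this by $Ct^{-c_1}$, for some $c_1>0$ and uniformly in $k$.

Let $Z_k=\sum_{\nu_k\le i<\nu_{k+1}}\Theta_i$. For every $q$ and $x>\log t$,

$$\mathbb P_V(Z_k>e^x)\le Ct^{-c_1}+C_q\,t\,(x-\log t)^{-q}.$$

With $t=\lceil x^{3/c_1}\rceil$ and $q$ large, this is at most $Cx^{-3}$ for large $x$.

**Step 3.2.** Call a level $k\ge1$ *regular* if $\Theta_0\le K_0$ and $Z_j\le K_0e^{(k-j)/(2R)}$ for all $0\le j<k$. For $K_0$ large, a union bound shows that each level is regular with probability at least $5/6$.

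Let $k$ be regular and $n=\nu_k$. If $j<k$ and $\nu_j\le i<\nu_{j+1}$, then

$$a_i/a_n\le e^{1-(k-j)},\qquad\Sigma_i\le Z_j+\dots+Z_{k-1}\le CK_0e^{(k-j)/(2R)}.$$

So $n$ is good, for a constant $K$ depending on $K_0$.

Each index $n$ arises from a bounded number of regular levels. To see this, let $j$ be the largest level with $\nu_j\le n-1$. Then

$$e^{k-j-1}\le a_n/a_{n-1}\le CL_n\le CZ_j\le CK_0e^{(k-j)/(2R)},$$

which bounds $k-j$.

Finally, if $k\le\sigma\sqrt N$, then $\nu_k\le N$ with probability at least $1/3$. Also $T_N\le2N\,\mathbb E_VT_1$ with probability tending to one. For large $N$, these two events and regularity of $k$ hold together with probability at least $1/7$. Summing over $k$ proves (9).

**Step 4.** Next, we show that $(S_0,X_{1:T_n})$ is ambiguous whenever $n$ is good.

Since $\|g_{0,n}\|\ge ca_n$, some coordinate vector $v$ of the critical block has $|g_{0,n}v|\ge ca_n$. Let $\zeta_v$ be a fixed compactly supported smooth field that equals $F(s)v$ on $O$. Put $w_0=\eta/a_n$, where the constant $\eta>0$ will be small in terms of $K$. For $|w|\le w_0$, let $S_t(w)$ be the trajectory started at $\phi_wS_0$ and driven by the same observations. We prove by induction that

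$$|S_{T_i}(w)-S_{T_i}|\le\sqrt\eta\,\Sigma_i^{-R},\qquad0\le i\le n.\tag{10}$$

For $i=0$, this follows from $w_0\le\eta K\Sigma_0^{-2R}$. Suppose it holds for all $i<j$. By part 3 of Lemma 5, the matrices $\tilde G_{i+1}=\mathsf G_{i+1}(S_{T_i}(w))$, $i<j$, are block triangular, and

$$\epsilon_i:=\|\tilde G_{i+1}-G_{i+1}\|\le\sqrt\eta\,\Sigma_i^{-\alpha-3}.$$

For the critical block, and for $l\le j$, we use the identity

$$\tilde g_{0,l}-g_{0,l}=\sum_{i<l}g_{i+1,l}\,(\tilde g_{i+1}-g_{i+1})\,\tilde g_{0,i}.$$

The definition of $\Theta$ gives $\|g_{i+1,l}\|\le\Sigma_i^2a_l/a_i$, and (8) gives $\|g_{0,l}\|\le Ka_l$. Moreover $\sum_i\Sigma_i^2\epsilon_i\le\sqrt\eta\le1/2$. Induction on $l$ yields

$$\|\tilde g_{0,l}\|\le2Ka_l,\qquad\|\tilde g_{0,l}-g_{0,l}\|\le2K\sqrt\eta\,a_l.\tag{11}$$

For the tame corner, $\|h_{i,l}\|\le\Sigma_i^{\alpha+1}$ and $\sum_i\Sigma_i^{\alpha+1}\epsilon_i\le1/2$. The same identity, started at $i$, gives $\|\tilde h_{i,l}\|\le2\Sigma_i^{\alpha+1}$ for $i\le l\le j$.

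By triangularity, $\tilde G_{0,j}v$ has no component in the later blocks. Using (8) and (11),

$$|\tilde G_{0,j}v|\le\|\tilde g_{0,j}\|+\sum_{i<j}\|\tilde h_{i+1,j}\|\,\|\tilde u_{i+1}\|\,\|\tilde g_{0,i}\|\le Ca_n\Big(\Sigma_j^{-2R}+\sum_{i<j}\Sigma_i^{-R-2}\Big)\le Ca_n\Sigma_j^{-R}.\tag{12}$$

The chain rule gives $\frac d{dw}S_{T_j}(w)=F(S_{T_j}(w))\,\tilde G_{0,j}v$. Integrating in $w$ bounds the left side of (10), at index $j$, by $C\eta\Sigma_j^{-R}$. For small $\eta$ this completes the induction.

By (10), the log likelihood changes by at most $\sum_{i<n}L_{i+1}\sqrt\eta\,\Sigma_i^{-R}\le\sqrt\eta$. By (10)–(12), the critical component of $F(S_{T_n})^{-1}\frac d{dw}S_{T_n}(w)$ is within $C\sqrt\eta\,a_n$ of the fixed vector $g_{0,n}v$. For small $\eta$ it follows that

$$|S_{T_n}(w)-S_{T_n}(w')|\ge c'a_n|w-w'|.$$

So $(S_0,X_{1:T_n})$ is $(\zeta_v,\delta)$-ambiguous with $\delta=c'\eta/3$.

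**Step 5.** Lastly, we deduce (ii).

There are at most $p$ choices of $v$. By (9), Step 4 and Lemma 2, $I_n\ge c\sqrt n$ for large $n$. For a large integer $A$, monotonicity and Step 2 give

$$An\,r_n\ge I_{An}-I_n\ge(c\sqrt A-C)\sqrt n.$$

Hence $r_n\asymp n^{-1/2}$. By the chain rule, $I(X_{1:n};X_{n+1:2n})=\sum_{t<n}(r_t-r_{n+t})$. This lies between $I_{\lfloor\epsilon n\rfloor}-\epsilon nr_n$ and $I_n$, so a small fixed $\epsilon$ shows that it has order $\sqrt n$.

Finally, $\|D_{T_0,T_N}\|\ge ca_N$. Part 2 of Lemma 6 and the law of large numbers for $T_N$ then give $\mathbb EM_n\ge c\sqrt n$. ∎

### C.2 Proof of Theorem 2

We first consider (4) with a general $\psi$. Let $U_t\in[0,\pi]$ be the distance from $\omega S_{t-1}+X_t$ to $2\pi\mathbb Z$. Because sine is odd, $U_t$ is uniform and independent of the past. Moreover,

$$S_t=\psi(U_t),\qquad\xi_t:=\log|\partial_s\tau(S_{t-1},X_t)|=\log\omega+\log|\psi'(U_t)|.\tag{13}$$

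The observation $X_t$ is determined by $U_{t-1}$, $U_t$ and a sign, and the sign can be generated from these two variables and an independent uniform variable. This constructs the stationary process and shows that it is 1-dependent. Also,

$$\Big|\int_{-\pi}^{\pi}e^{ix}f(x\mid s)\,dx\Big|=\frac{2+s}8,\tag{14}$$

so $s\mapsto P_s$ is injective with $m=0$.

Now take $\psi=\cos$. The state has the arcsine law whatever the previous state was, so Assumption 1 holds with $\ell=1$. Assumption 3 is clear. Since $\pi^{-1}\int_0^\pi\log\sin u\,du=-\log2$, we have $\lambda=\log(\omega/2)$. Lemma 4 gives the claim about Assumption 2.

By (13), $M_n$ is the largest increment of a random walk with steps $\xi_t$. If $\omega<2$, then $\mathbb Ee^{\theta\xi_t}\le1$ for small $\theta>0$, and a union bound gives $\mathbb EM_n=O(\log n)$. If $\omega=2$, the steps are centered with finite positive variance, so $\mathbb EM_n\ge c\sqrt n$. Theorem 1 completes the proof. ∎

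### C.3 Proof of Theorem 3

A function that is analytic near a box has exponentially decaying Chebyshev coefficients. Truncate its expansion at a small multiple of $j$, and round the monomial coefficients to $2^{-j}\mathbb Z$. The resulting polynomial is admissible for large $j$ and has error at most $Ce^{-cj}$.

Apply this to $\tau$ and $\log f$. For $J\ge\log(2Bn)$, some $j\le CJ$ gives a member of $\mathcal P_{p,j}$ that satisfies the hypothesis of Lemma 1. Also $\log|\mathcal P_{p,j}|\le Cj^{p+d+1}$. By convexity, stationarity, the chain rule and Lemma 1,

$$n\,\mathbb E\,\mathrm{KL}\big(f(\cdot\mid S_n)\,\|\,\hat f\big)\le\mathbb E\log\frac{f_n(X_{1:n}\mid S_0)}{Q(X_{1:n})}\le C\big(J^{p+d+1}+J\,\mathbb EN_n(J)\big).$$

In general, use (7) with $J=\lceil n^{1/(p+d+2)}\rceil$. In case (i) all blocks are tame, and Step 1 of Section C.1 allows $J=\lceil C'\log n\rceil$. ∎

### C.4 Proof of Theorem 4

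**Step 1.** First, we construct a family of updates with $\lambda=0$.

Fix a smooth function $\beta\ge0$ with support in $(1/2,1)$ and integral $\pi$. For a sequence with $y_1=1$ and $0<y_{i+1}\le y_i/2$, define on $(0,\pi)$

$$H(u)=(\sin u)^{-1/2}+\sum_{i\ge1}2^{-i}y_i^{-1}\beta(u/y_i),\qquad\psi(u)=\int_{\pi/2}^ue^{-H(z)}\,dz.$$

Extend $\psi$ evenly and periodically. The bumps have disjoint supports, so $|H^{(k)}(u)|\le C_k(\sin u)^{-k-1}$. Also $H(u)\ge(\sin u)^{-1/2}$. Hence all derivatives of $\psi$ vanish at $0$ and $\pi$, and $\psi\in C^\infty$. Its derivative bounds do not depend on $(y_i)$, and $|\psi|\le\pi/(2e)<1$.

Set $\log\omega=\pi^{-1}\int_0^\pi H$, which does not depend on $(y_i)$ either. By (13), $\xi_t=\log\omega-H(U_t)$ has mean zero. The state has density at least $1/\pi$ on the fixed interval $O=\psi((\pi/2,\pi))$. By Section C.2 and Lemma 4, Assumptions 1 and 2 hold. Fix an interval $V$ with closure in $O$.

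**Step 2.** Second, we choose $(y_i)$ inductively.

In dimension one, take $b_t=|D_{0,t}|/|D_{0,n}|$ in Lemma 3, and put

$$Y_n=\sum_{t=1}^ne^{-2\xi_t-\xi_{t+1}-\dots-\xi_n}=\sum_{t<n}\frac{b_t^2}{b_{t+1}}.$$

Since $b_{t+1}\le Bb_t$ and $|D_{t+1,u}|=b_u/b_{t+1}$, the hypotheses of that lemma hold with $K=1+BY_n$.

Suppose $y_1,\dots,y_i$ have been chosen. Let $\xi_t^{(i)}$ and $Y_n^{(i)}$ be defined with the later bumps deleted from $H$, keeping the same $\omega$. Then $\mathbb E\xi_t^{(i)}=2^{-i}>0$. By time reversal, $Y_n^{(i)}$ has the law of a partial sum of

$$\sum_{t\ge1}\exp\big(-2\xi^{(i)}_t-\xi^{(i)}_1-\dots-\xi^{(i)}_{t-1}\big).$$

This series converges almost surely by the strong law. So there is $K_i$, depending only on $y_1,\dots,y_i$, with $\mathbb P_V(Y_n^{(i)}\le K_i)\ge3/4$ for all $n$. Let $\delta_i$ be the constant from Lemma 3 for $K=1+BK_i$. Choose $n_i>n_{i-1}$ with $8\sqrt{2\pi}\,\epsilon_{n_i}<\delta_i$, and then put $y_{i+1}=\min\{y_i/2,\,1/(2n_i)\}$.

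With probability at least $3/4$, none of $U_1,\dots,U_{n_i}$ is below $y_{i+1}$. In that case $Y_{n_i}=Y^{(i)}_{n_i}$. Lemmas 2 and 3 therefore give $e_{n_i}(\delta_i)\ge c$ for an absolute constant $c$.

Given $\hat f$, let $\hat S=8|\int e^{ix}\hat f(x)\,dx|-2$. By (14), $|\hat S-S_n|\le8\sqrt{2\pi}\,\|\hat f-f(\cdot\mid S_n)\|_{L^2}$. This proves the lower bound at every $n_i$.

**Step 3.** Third, we check the assumptions of WS, using their numbering.

The characteristic function of $f(\cdot\mid s)$ is entire in both arguments. Together with (14) this gives Assumption 1, and their Theorem 2 then gives Assumption 2. Assumption 3 is compactness of $\mathcal X$, and Assumption 12 follows from finite dependence.

For Assumption 4, let $\Phi_j(s)=\int\varphi_j(x)f(x\mid s)\,dx$, where $\varphi_j$ is the $j$-th feature. For fixed $s$, the derivative $\Phi_j'(s)$ is a nonzero analytic function of the feature parameters, because $\partial_sf(\cdot\mid s)\not\equiv0$. So almost surely $\Phi_1'$ has finitely many zeros in $\mathcal S$, and $\Phi_2'$ vanishes at none of them. Thus $\Phi$ is a smooth embedding, and $\Phi(\tau(\Phi^{-1}(z),x))$ has a $C^\infty$ extension.

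For Assumptions 7 and 10, take $M$ Gaussian components with standard deviation $M^{-1/2}$. Space their means $\mu$ evenly over $[-\pi-M^{-1/4},\pi+M^{-1/4}]$, and give them weights proportional to $f(\mu\mid\Phi^{-1}(z))$, using formula (4). The weights have uniformly bounded derivatives in $z$. The uniform error on $\mathcal X$ and the mass outside $\mathcal X$ are both $O(M^{-1/4})$. Since $f\ge1/(8\pi)$, both assumptions hold, with their exponents $\omega_1=1/8$ and $\omega_2=1/2$. ∎

## D Proofs of Additional Results

### D.1 Proof of Lemma 1

Take an optimal partition. Restart at the left end of each interval, from the point of $\mathcal N$ nearest the true state. Within an interval, the state error satisfies

$$z_{t+1}=D_{t,t+1}z_t+\varepsilon_t,\qquad|\varepsilon_t|\le e^{-5J}+B|z_t|^2.$$

By induction, $|z_t|\le2ne^Je^{-5J}\le e^{-3J}/B$, because this bound implies $B|z_t|^2\le e^{-5J}$.

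The log density of this schedule is therefore within $n(e^{-3J}+e^{-5J})\le1$ of $\log f_n(X_{1:n}\mid S_0)$. Its weight is at least $e^{-CJN_n(J)}$. This proves the first claim. The second follows by taking $(\tilde\tau,\tilde f)=(\tau,f)$, since $I_n=\min_Q\mathbb E\log(f_n/Q)$. ∎

### D.2 Proof of Lemma 2

**Step 1.** For the left inequality, we use a covering argument along the flow, as in Calderón (1968).

Fix $\hat S$ and $x$. Let $\mathcal A$ be the open set of $s$ for which $(s,x)$ is ambiguous. Let $\mathcal B=\{s\in O:|\tau_x(s)-\hat S(x)|>\delta\}$ and $u(s)=f_n(x\mid s)1_O(s)$.

Fix $z\in\mathbb R^p$. Every $w\in[-1,1]$ with $\phi_wz\in\mathcal A$ is the center of an open interval in $[-2,2]$ on which $u(\phi_\cdot z)$ varies by a factor of at most $e^2$. By part 2 of Definition 1, at least half of this interval is mapped into $\mathcal B$. Any compact set of such centers is covered by finitely many of the intervals, with no point covered more than twice. Hence

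$$\int_{-2}^2(u1_{\mathcal B})(\phi_wz)\,dw\ge\frac1{4e^2}\int_{-1}^1(u1_{\mathcal A})(\phi_wz)\,dw.$$

Integrate over $z$. The Jacobian of $\phi_w$ is bounded above and below for $|w|\le2$, so $\int_{\mathcal B}u\ge c\int_{\mathcal A}u$. Now integrate over $x$ and use $\pi\ge c_O\mathrm{Leb}$ on $O$.

**Step 2.** For the right inequality, let $\hat P$ be the law of $X_{n+1:n+m+1}$ given $X_{1:n}$. Then

$$\mathbb E\,\mathrm{KL}(P_{S_n}\|\hat P)=r_n+\dots+r_{n+m}\le(m+1)r_n.$$

Let $\hat S$ be a measurable minimizer of the total variation distance from $P_s$ to $\hat P$. By continuity, injectivity and compactness, states more than $\delta$ apart have laws at least $c_\delta>0$ apart in total variation. The inequalities of Pinsker and Markov finish the proof. ∎

### D.3 Proof of Lemma 3

Let $w_0=\eta/|D_{0,n}v|$, so that $w_0\le\eta K$. Take $\eta\le1/(32BK^2)$, small enough that $S_0+wv\in O$ for $|w|\le w_0$. The displacement of the trajectory started there is

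$$z_u=wD_{0,u}v+\sum_{t<u}D_{t+1,u}\varepsilon_t,\qquad|\varepsilon_t|\le B|z_t|^2.$$

If $|z_t|\le2\eta b_t$ for $t<u$, the sum has norm at most $4BK\eta^2b_u\le\eta b_u$. So $|z_u|\le2\eta b_u$ for all $u$, and the log likelihood changes by at most $2BK\eta<1$.

At $u=n$ the sum has norm at most $4BK^2\eta^2\le\eta/8$. End points with $|w-w'|\ge w_0$ are therefore at least $3\eta/4$ apart. Take $\delta=\eta/4$. ∎

### D.4 Proof of Lemma 4

The process is mixing, so Kingman's theorem gives $n^{-1}\log\|D_{0,n}\|\to\lambda$ almost surely. By stationarity and martingale convergence, Assumption 2 holds if and only if $e_n(\delta)\to0$ for every $\delta>0$.

**Step 1.** Suppose $\lambda\le0$. Cutting into blocks of length $k$ gives

$$\limsup_n\mathbb EM_n/n\le k^{-1}\mathbb E\log^+\|D_{0,k}\|,$$

and the right side tends to zero by bounded convergence. For fixed $\epsilon>0$, the variable $N_n(\epsilon n)$ is bounded uniformly in $n$, and it equals one when $M_n\le\epsilon n$. Lemma 1 gives $\limsup I_n/n\le C\epsilon$. So $r_n\to0$, and Lemma 2 gives $e_n(\delta)\to0$.

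**Step 2.** Suppose $\lambda>0$. We use record times, following Pliss (1972). Define the stationary sequence

$$Y_n=\sup_{-\infty<t\le u\le n}\|D_{t,u}\|\,e^{-\lambda(u-t)-\lambda(n-t)/4}.$$

Choose $k$ with $\mathbb E\log\|D_{0,k}\|\le9\lambda k/8$. The ergodic theorem for blocks of length $k$ gives $\log\|D_{t,u}\|\le9\lambda(u-t)/8+o(|t|)$ as $t\to-\infty$, uniformly in $u\in[t,0]$. Hence $Y_0$ is finite almost surely. Put $\epsilon=\lambda/(8\log B)$, and choose $K_0$ with $\mathbb P(Y_0>K_0)<\epsilon/2$.

Almost surely, for each large $N$, some coordinate vector $v$ has $\log|D_{0,N}v|\ge7\lambda N/8$. The sequence $\log|D_{0,t}v|-3\lambda t/4$ rises by at most $\log B$ per step, so it has at least $\epsilon N$ record times $n\le N$. By the ergodic theorem, at least $\epsilon N/2$ of them have $Y_n\le K_0$.

At such a time, take $b_t=e^{-3\lambda(n-t)/4}$. The first two conditions of Lemma 3 hold with a fixed $K$. So does the third, because

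$$\sum_{t<u}\|D_{t+1,u}\|b_t^2\le K_0e^{-5\lambda(n-u)/4}\sum_{t<u}e^{-\lambda(u-t)/4}\le CK_0b_u.$$

Take $O=O_0$. The almost sure statements above also hold under $\mathbb P_V$, by absolute continuity. Lemmas 2 and 3 give $\sum_{n\le N}e_n(\delta)\ge cN$ for a fixed $\delta>0$ and all large $N$. So Assumption 2 fails. ∎

### D.5 Proof of Lemma 5

Ordinary regeneration is not enough here, because the Jacobian of one cycle is correlated with the starting state of the next. We remove this correlation by a maximal rank argument, of the kind used for orbits of control systems (Jakubczyk and Sontag, 1990).

**Step 1.** First, we find a word length at which a certain rank has stabilized.

Write $A(s,y)=\partial_s\tau_y(s)$. By Assumption 3, for almost every $x$, preimages of null sets under $\tau(\cdot,x)$ are null. So $A(s,y)$ is invertible almost everywhere, for every word length. At such points, let $E(s,y)$ be the image of the linear map

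$$\mathcal L_{s,y}:\ \dot y\mapsto\Big(\partial_y\tau_y(s)\,\dot y,\ \big(\partial_yA(s,y)\,\dot y\big)A(s,y)^{-1}\Big)\in\mathbb R^p\times\mathbb R^{p\times p}.$$

For a concatenated word $yz$, with $s'=\tau_y(s)$, the chain rule gives

$$E(s,yz)=\Lambda_{s',z}E(s,y)+E(s',z).\tag{15}$$

Here $\Lambda_{s',z}(\xi,\Xi)=\big(A\xi,\ (\partial_sA\,\xi)A^{-1}+A\Xi A^{-1}\big)$, with $A$ and $\partial_sA$ evaluated at $(s',z)$. This map is invertible.

Let $q_k$ be the largest dimension of $E(s,y)$ over words of length $k$. By analyticity it is attained almost everywhere. It is bounded, and by (15) it is nondecreasing in $k$. Fix $k\ge\ell$ with $q_{2k}=q_k$. By part 3 of Assumption 1, Sard's theorem and analyticity, $\partial_y\tau_y(s)$ is surjective almost everywhere.

We can therefore choose $s_0\in O_0$ and interior words $y_0,z_0$ of length $k$ such that all these generic properties hold at both $(s_0,y_0)$ and $(s_1,z_0)$, where $s_1=\tau_{y_0}(s_0)$. For $(s,y)$ near $(s_0,y_0)$ and $z=z_0$, both summands in (15) have dimension $q_k$, and their sum has dimension at most $q_k$. So they coincide, and

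$$E(s,y)=\Lambda_{s',z_0}^{-1}E(s',z_0).$$

Thus $E(s,y)$ depends only on $s'=\tau_y(s)$, and it does so analytically. It projects onto $\mathbb R^p$. Hence there are linear maps $\Xi_{s'}:\mathbb R^p\to\mathbb R^{p\times p}$, analytic in $s'$, with $(\xi,\Xi_{s'}\xi)\in E(s,y)$ for every $\xi$.

**Step 2.** Second, we factor the Jacobian.

Use the implicit function theorem to parametrize $\{y:\tau_y(s)=s_1\}$ near $y_0$ as $\chi_0(s,b)$, with $b$ near $0$ in $\mathbb R^{dk-p}$. Given $s'$ near $s_1$, put $\xi=s'-s_1$. Starting from $\chi_0(s,b)$, follow for unit time the vector field

$$y\mapsto\mathcal L_{s,y}^{+}\big(\xi,\ \Xi_{\tau_y(s)}\xi\big).$$

The pseudoinverse $\mathcal L^+$ is smooth because the rank is constant. Call the end point $\chi(s,s',b)$.

At time $t$ along this flow, $\tau_y(s)=s_1+t\xi$ and $\dot A=(\Xi_{s_1+t\xi}\,\xi)A$. This linear equation involves neither $s$ nor $b$. Let $F(s')$ be its solution at time one from the identity. Then $F$ is analytic and invertible, and

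$$\tau_{\chi(s,s',b)}(s)=s',\qquad A(s,\chi(s,s',b))=F(s')\,A(s,\chi_0(s,b)).\tag{16}$$

At the base point, $\partial_b\chi$ spans the kernel of $\partial_y\tau_y$, and $\partial_{s'}\chi$ is a right inverse of $\partial_y\tau_y$. So there are small balls $\mathcal U\ni s_0$ inside $O_0$, $O\ni s_1$, and $\mathcal W\ni0$, such that $\chi(s,\cdot,\cdot)$ is injective on $O\times\mathcal W$ with Jacobian bounded below, uniformly in $s\in\mathcal U$. Since $f>0$ and $\pi(\mathcal U)>0$, we get $\pi\ge c_O\mathrm{Leb}$ on $O$. Let $V$ be a smaller concentric ball.

**Step 3.** Third, we apply the splitting construction of Nummelin (1978).

Given $S_0=s\in\mathcal U$, the law of $X_{1:k}$ dominates $\epsilon_0$ times the law of $\chi(s,s',b)$, for a fixed $\epsilon_0>0$. Here $s'$ and $b$ are independent and uniform on $V$ and $\mathcal W$. Generate the process in segments of length $k$. When a segment starts in $\mathcal U$, use this component with probability $\epsilon_0$, and use the residual law otherwise. Let the $T_i$ be the ends of the segments at which the component is used. Under $\mathbb P_V$, add $T_0=0$. The waiting times have exponential tails by part 3 of Assumption 1.

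By (16), the factor $F(S_{T_i})^{-1}$ removes all dependence of $G_i$ on the draw $S_{T_i}=s'$. So $S_{T_i}$ is uniform on $V$ and independent of $(G_j,T_j)_{j\le i}$. Hence the pairs $(G_i,T_i-T_{i-1})$ are iid.

The Zariski closure $\mathbf G$ of the semigroup generated by the support of $G_1$ is a group, and its identity component $\mathbf G^0$ is normal of finite index. Keep only the times $T_i$ with $G_{0,i}\in\mathbf G^0$, and relabel. These are the returns of a random walk on a finite group, so independence and exponential tails are preserved.

The new semigroup contains the intersection of the old one with $\mathbf G^0$, so it is Zariski dense in $\mathbf G^0$. Choose a basis adapted to a maximal chain of $\mathbf G^0$-invariant subspaces, and absorb the change of basis into $F$. The diagonal blocks are then irreducible. They are strongly irreducible because a connected group cannot permute finitely many subspaces nontrivially. This proves part 2.

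**Step 4.** Next, we establish the exponential moment.

Let $\Delta_t=|\det\partial_s\tau(S_{t-1},X_t)|$. For each $s$, the analytic function $(y,x)\mapsto\det\partial_s\tau(\tau_y(s),x)$ on $\mathcal X^{\ell}\times\mathcal X$ is not identically zero, by part 3 of Assumption 1 and Assumption 3. So near every point $(s,y,x)$, either the function or one of its directional derivatives of finite order in $(y,x)$ is bounded away from zero. Lemma 8, Fubini's theorem and compactness give $\theta>0$ with

$$\mathbb E\big[\Delta_t^{-\theta}\,\big|\,(S_u,X_u)_{u\le t-\ell-1}\big]\le C.$$

Apply Hölder's inequality over residues modulo $\ell+1$, and then Jensen's inequality. This gives $\mathbb E\prod_{t=1}^n\Delta_t^{-\gamma}\le e^{C\gamma n}$ for all small $\gamma>0$. Since $\mathbb P_V\le C\,\mathbb P$ on events that concern times $t\ge0$,

$$\mathbb E_V\prod_{t=1}^{T_1}\Delta_t^{-\gamma}\le C\sum_n\mathbb P_V(T_1=n)^{1/2}e^{C\gamma n}<\infty$$

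for small $\gamma$. Finally, $\|G_1\|\le CB^{T_1}$ and $\|G_1^{-1}\|\le\|G_1\|^{p-1}/|\det G_1|$. This completes part 1.

**Step 5.** Lastly, we prove part 3.

The domain, norm and Lipschitz bounds follow from the chain rule, since $\overline V\subset O$. For a fixed word $y$, the entries of $F(\tau_y(s))^{-1}A(s,y)F(s)$ below the block diagonal are analytic in $s$ on $O\cap\tau_y^{-1}(O)$. On each connected component, each entry vanishes either identically or only on a null set.

These entries vanish at $(S_{T_{i-1}},y_i)$ almost surely. For each word length, the law of this pair is absolutely continuous. By Fubini's theorem, the entries almost surely vanish on the whole component containing $S_{T_{i-1}}$, and hence on the stated ball. ∎

### D.6 Proof of Lemma 6

If $\lambda_g<0$, then $\mathbb E\|g_{0,k}\|^\theta<1$ for some $k$ and some small $\theta>0$, so we are in the tame case.

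Let $\lambda_g=0$. If $\Gamma$ has bounded projective image, then $\|g\|$ is comparable on $\Gamma$ to a fixed positive power of $|\det g|$. If moreover $|\det g_1|=1$ almost surely, we are again in the tame case. In all remaining cases, $\log\|g_{0,n}\|/\sqrt n$ has a nondegenerate centered Gaussian limit. This follows from the classical central limit theorem or from part 1 of Lemma 7.

In these cases, take $\rho$ and $\kappa$ from part 2 of Lemma 7, fix a unit vector $v$, and set $a_i=|\rho(g_{0,i})v|^{1/\kappa}$. Then $a_j/a_i\le C\|g_{i,j}\|$. Conditioning on $g_1,\dots,g_i$ only changes the starting vector. So it suffices to prove claims 1–3 for $i=0$, uniformly in $v$.

Claim 1 follows from part 3 of Lemma 7 and Burkholder's inequality.

For claim 3, note that for unit vectors $v,v'$, an invertible matrix $A$, and $\gamma\in(0,1]$,

$$\big|\log|Av|-\log|Av'|\big|\le C_\gamma\big(\|A\|\,\|A^{-1}\|\,\mathrm{dist}(v,v')\big)^\gamma.$$

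Given $q\ge1$, take $\gamma$ small and use part 4 of Lemma 7. The $n$-th increments of $\log|\rho(g_{0,n})v|$ and $\log|\rho(g_{0,n})v'|$ then differ by an amount that is exponentially small in $L^q$. Summing over $n$ bounds the supremum of the difference of these two sequences in $L^q$, uniformly in $v$ and $v'$. Letting $v'$ range over a basis bounds $\sup_n\log(\|g_{0,n}\|/a_n)$ in $L^q$. The term $a_0/a_1$ is controlled by the exponential moment.

Finally, $W_n-\log\|g_{0,n}\|$ is bounded in probability, uniformly in $n$ and $v$. So the Gaussian limit gives claim 2. ∎
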